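# Client Drift in Federated LQR: A Sharp Exponential Threshold for Stable Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated linear quadratic regulator (LQR) problem, similar agents take $L$ local policy gradient steps and a server averages their gains. Known stability guarantees for the FedLQR algorithm shrink the local step-size like $1/L$. We determine how similar the agents must be without this restriction, for plain averaging and a polynomially small step-size. Let $\Delta$ be the initial cost gap in units of $\sigma_{\min}(Q)\sigma_{\min}(\Sigma_0)$. The worst-case threshold is $e^{-\Delta/8}$, up to factors polynomial in the problem size. Below it, FedLQR is stable for every $L$. Above it, there are four-state instances and values of $L$ for which every local gain stabilizes every agent, yet the first average stabilizes none. Zeroth-order noise causes the same failure, with constant probability, for two identical agents. This holds for noise levels from inverse-polynomial down to $e^{-\vartheta\Delta/8}$, for any fixed $\vartheta<1$, when the estimator's bias does not dominate its noise. The exponent comes from a sharp inequality bounding the negative curvature of the LQR cost by its squared gradient.

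## 1 Introduction

Wang, Toso, Mitra and Anderson (2023) introduced FedLQR, in which $M$ agents with unknown, similar linear dynamics learn a common feedback gain. They show that all iterates are stabilizing when the heterogeneity is polynomially small, and that collaboration divides each agent's sample cost by $M$. They also identify the effect of client drift on stability as a central difficulty.

**Motivation.** Their analysis controls drift by taking $\eta L=O(\bar h_{\rm grad}^{-2})$, where $\eta$ is the local step-size and $\bar h_{\rm grad}$ is a smoothness constant. A whole round therefore covers only a short distance, however large $L$ is. One might expect this restriction to be an artifact. Each local cost has a single stationary point, local training converges to it, and similar agents have similar optima. This raises three questions.

**Q1.** *When is averaging stable for an arbitrary number of local steps?*

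**Q2.** *Can drift destroy stability when heterogeneity is already very small?*

**Q3.** *Can it do so for identical agents, through sampling noise alone?*

**Challenges.** Two stabilizing gains can have an unstable midpoint (Fazel et al., 2018). Here, however, both gains must be produced by gradient descent, from one initial point, on almost the same cost. For the converse, the usual smoothness bound on how fast trajectories separate gives the wrong exponent.

**Our Contributions.** The algorithmic results concern plain averaging with a polynomially small local step-size.

- **A sharp curvature inequality.** Every normalized LQR cost satisfies $\nabla^2C\succeq-\frac18\|\nabla C\|_F^2\,I$ on its whole stabilizing set. The constant $1/8$ is optimal (Lemma 2).
- **Stability for all $L$.** Heterogeneity and gradient errors below $e^{-\Delta/8}/\mathrm{poly}$ suffice, and the convergence exponent is then proportional to $L$ (Theorem 1).
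- **A matching lower bound.** At heterogeneity $\mathrm{poly}\cdot e^{-\Delta/8}$, one round with a suitable $L$ can destabilize all agents, even with exact gradients (Theorem 2).
- **Instability without heterogeneity.** For two identical agents using zeroth-order estimates with small bias, the failure persists up to exponentially many rollouts per step (Theorem 3).

## 2 Related Work

- **Federated and multitask LQR.** The closest work is Wang et al. (2023). Fujinami et al. (2025) remove the heterogeneity bias in the average cost, and Stamouli et al. (2025) give closed-loop measures of heterogeneity. Both average after every step. Lee and Matni (2026) obtain stability and exact convergence with local steps by adding gradient corrections or proximal terms. Their guaranteed contraction per round does not improve with the number of local steps, and our lower bounds do not cover their methods. Rostami et al. (2026) bound the probability that a single noisy step is destabilizing. We know of no earlier lower bound on instability caused by drift in LQR.

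- **Policy gradient for LQR.** We use the gradient formula and gradient domination of Fazel et al. (2018). The Hessian was computed by Bu et al. (2019). We have not found the inequality of Lemma 2 in the literature.

- **Sensitivity of gradient methods.** Bounding sensitivity by a product of one-step expansion factors is standard (Hardt et al., 2016). So is escape from unstable equilibria under noise (Pemantle, 1990). Our example uses the separation of fast and slow variables familiar from dynamic pitchfork bifurcations (Berglund and Gentz, 2002). Frankle et al. (2020) observed empirically that noise can make two runs of neural network training unsuitable for averaging.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Gradients, Hessians and distances between gains use the Frobenius inner product. The symbols $k,k_0,k_1,\dots$ and the constants in $O(\cdot)$ are universal. A superscript $+$ denotes the value after one step.

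## 4 Problem Setup

Agent $i\in[M]$ has dynamics $x_{t+1}=A^{(i)}x_t+B^{(i)}u_t$, with $n_x$ states and $n_u$ inputs. Its cost under $u_t=-Kx_t$ is
$$C^{(i)}(K)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),$$
with minimizer $K_i^*$. All agents draw $x_0$ from one distribution, with mean zero, covariance $\Sigma_0$ and $\|x_0\|\le H$. The heterogeneity is
$$\epsilon_1=\max_{i,j}\|A^{(i)}-A^{(j)}\|,\qquad \epsilon_2=\max_{i,j}\|B^{(i)}-B^{(j)}\|.$$

By rescaling the cost, the initial state and the input, we assume $Q\succeq I$, $R\succeq I$ and $\Sigma_0\succeq I$. Write $C=C^{(1)}$, let $K_0$ be a stabilizing initial gain, and set
$$\Delta=C(K_0)-C(K_1^*).$$
In the original units, $\Delta$ is the initial gap divided by $\sigma_{\min}(Q)\sigma_{\min}(\Sigma_0)$. The *problem size* $\kappa\ge2$ is any upper bound on $n_x$, $n_u$, $\|A^{(1)}\|$, $\|B^{(1)}\|$, $\|Q\|$, $\|R\|$, $H^2$ and $C(K_0)$.

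## 5 The FedLQR algorithm

In round $n$, each agent starts from $K^{(i)}_{n,0}=K_n$, and
$$K^{(i)}_{n,l+1}=K^{(i)}_{n,l}-\eta\,\widehat\nabla C^{(i)}(K^{(i)}_{n,l}),\qquad K_{n+1}=\frac1M\sum_{i=1}^MK^{(i)}_{n,L}.$$
This is FedLQR with server step-size $\eta_g=1$. Remark 1 shows that no other fixed $\eta_g>0$ admits a guarantee for all $L$.

In the model-based setting, $\widehat\nabla$ is the exact gradient. In the model-free setting, it is the average of $n_s$ independent copies of $(n_xn_u/r^2)\,\widehat C\,U$. Here $U$ is uniform on the Frobenius sphere of radius $r$, and $\widehat C$ is the cost of steps $0,\dots,\tau-1$ under the gain $K+U$, from a fresh initial state.

## 6 Background on single-agent policy gradient

For a stabilizing $K$, put $F=A-BK$ and define
$$P=Q+K^\top RK+F^\top PF,\qquad \Sigma=\Sigma_0+F\Sigma F^\top,\qquad E=RK-B^\top PF.$$
Fazel et al. (2018) show that $\nabla C=2E\Sigma$. In our normalization, their cost-difference and gradient domination lemmas give
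$$\|K-K_1^*\|_F^2\le C(K)-C(K_1^*)\le C(K_1^*)\,\|\nabla C(K)\|_F^2. \tag{1}$$
Let $\mathcal G=\{K:C(K)\le2\kappa\}$. The following regularity bounds are standard.

**Lemma 1 (Regularity).** *There is $h=\kappa^{k_0}\ge8\kappa$ with the following property. Let $K\in\mathcal G$, and perturb each of $A^{(1)},B^{(1)},K$ by at most $1/h$. Then $\|F^t\|\le he^{-t/h}$. Moreover, the cost, the cost of any finite rollout, and their derivatives in $(A,B,K)$ up to order four are bounded by $h$.*

Write $\Theta(K)=K-\eta\nabla C(K)$. For $\eta\le h^{-2}$ and $K\in\mathcal G$, Lemma 1 gives
$$C(\Theta(K))\le C(K)-\eta(1-\eta h/2)\|\nabla C(K)\|_F^2. \tag{2}$$

## 7 Main results

### 7.1 Model-based setting

We state the key inequality without normalization.

**Lemma 2 (Curvature inequality).** *Let $Q,R,\Sigma_0\succ0$. For every $(A,B)$, every stabilizing $K$ and every direction $X$,*
$$\nabla^2C(K)[X,X]\ \ge\ -\frac{\|\nabla C(K)\|_F^2}{8\,\sigma_{\min}(Q)\,\sigma_{\min}(\Sigma_0)}\,\|X\|_F^2 .$$
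*The constant $1/8$ cannot be decreased.*

Along gradient descent, $\sum\eta\|\nabla C\|_F^2$ is essentially the decrease in cost. Nearby trajectories can therefore separate only while the cost is falling. This leads us to measure the length of a round by
$$D_L=\sup\{C(K)-C(\Theta^L(K)):\ C(K)\le C(K_0)+1\}\ \le\ \min\{\Delta+1,\ h^2\eta L\}.$$

**Theorem 1 (Stability with any number of local steps).** *There is $k_1$ such that the following holds for all $M$ and $L$. Let $\eta\le\kappa^{-k_1}$, and suppose that gradient estimates at points of $\mathcal G$ have Frobenius error at most $\zeta\ge0$. If*
$$\xi:=\epsilon_1+\epsilon_2+\zeta\le\kappa^{-k_1}e^{-D_L/8},$$
*then all local and global iterates stabilize all agents. Moreover, for all $i$ and $N$,*
$$C^{(i)}(K_N)-C^{(i)}(K_i^*)\le\kappa^{k_1}\Big(e^{-\eta LN/\kappa^{k_1}}+\xi^2\Big).$$

**Theorem 2 (Matching lower bound).** *There is $k_2$ such that the following holds for all sufficiently large $\Delta_0$. Let $M\ge2$ and*
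$$\Delta_0^{k_2}\,e^{-\Delta_0/8}\le\epsilon_1\le\Delta_0^{-k_2}.$$
*There is an instance with $n_x=4$, $n_u=3$, heterogeneity $(\epsilon_1,0)$, size $\kappa\le\Delta_0^{k_2}$ and gap $\Delta=\Delta_0+O(1)$ with the following property. For every $\eta\le\Delta_0^{-k_2}$, there are at least $1/(30\eta)$ consecutive values of $L$ for which, with exact gradients:*

1. *every local iterate of the first round stabilizes every agent;*
2. *the average $K_1$ stabilizes no agent.*

**Main Takeaways.** The worst-case heterogeneity that is safe for all $L$ is $e^{-\Delta/8}$, up to polynomial factors in $\kappa$. For short rounds, $D_L=O(1)$ and polynomially small heterogeneity suffices. The heterogeneity condition of Wang et al. is also polynomial, so our instances satisfy it when $\epsilon_1$ is small enough. Their restriction on $\eta L$ therefore cannot simply be removed. Reducing $\eta$ alone does not help, and neither does checking that every local gain stabilizes every agent.

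### 7.2 Model-free setting

Up to polynomial factors, the zeroth-order estimator has noise level $\sigma=1/(r\sqrt{n_s})$ and smoothing bias $r^2$. We consider tunings with $r^2\le\sigma$, which include the usual choice of $r$ comparable to $\sigma$.

**Theorem 3 (Identical agents).** *There is $k_3$, and for each $\vartheta\in(0,1)$ a constant $t_\vartheta$, such that the following holds for all sufficiently large $\Delta_0$ (depending on $\vartheta$). There is an instance with two identical agents, $n_x=4$, $n_u=3$, $\kappa\le\Delta_0^{k_2}$ and $\Delta=\Delta_0+O(1)$ with the following property. Let $\eta=\Delta_0^{-k_2}$, and choose any $L,r,n_s,\tau$ satisfying*
$$t_\vartheta\le\eta L\le\tfrac1{40}\log\Delta_0,\qquad r^2\le\sigma,\qquad \tau\ge\Delta_0^{k_3}\log n_s,\qquad e^{-\vartheta\Delta_0/8}\le\sigma\le\Delta_0^{-k_3}.$$
*With probability at least $2/5$, all local iterates of the first round are stabilizing and $K_1$ is not.*

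**Discussion.** A single agent needs only polynomially accurate gradients, by Theorem 1 with $M=L=1$. For two agents, pushing $\sigma$ below the failure range takes $n_s\ge\sigma^{-3}>e^{3\vartheta\Delta_0/8}$ rollouts per step.

The exponent in the noise threshold is sharp. Under these tunings, Hoeffding's inequality bounds all gradient errors by $\kappa^{O(1)}\sigma\sqrt{\log(2MLN/\delta)}$ with probability $1-\delta$. Theorem 1 applies once this is below $\kappa^{-k_1}e^{-(\Delta+1)/8}$.

## 8 The hard instance

Put $a_0=\sqrt{\Delta_0/6}$ and $s=a_0^k$, for a large constant $k$. The state is $(w,y,z,p)$. *System $\epsilon$* is
$$w_{t+1}=\tfrac19(p_t+su_{3,t}),\qquad y_{t+1}=w_t,\qquad z_{t+1}=\epsilon w_t+su_{2,t},\qquad p_{t+1}=u_{1,t}.$$
We take $Q=I$, $R=\operatorname{diag}(1,1,s^2)$ and $x_0$ uniform on $\{\pm1\}^4$. The algorithm updates all twelve entries of $K$, but exact gradient steps preserve the form
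$$u_1=ay-bz,\qquad u_2=(c-\epsilon)w/s,\qquad u_3=(m-1)p/s. \tag{3}$$
Set $f=m/9$ and $g=a-bc$. The closed loop is
$$w_{t+1}=fp_t,\qquad y_{t+1}=w_t,\qquad z_{t+1}=cw_t,\qquad p_{t+1}=ay_t-bz_t.$$
Its characteristic polynomial is $\lambda(\lambda^3-fg)$, so it is stable exactly when $|fg|<1$.

The mechanism is as follows. The initial gain has a large $a$ and $b=0$. An agent can lower its cost by reducing $a$, or by cancelling it with the product $bc$. The two cancellations $(b,c)$ and $(-b,-c)$ are equally good, and an exponentially small perturbation selects one of them. Once $g$ is small, the agent saves control effort by increasing $f$. Averaging opposite choices removes the cancellation but keeps $a$ and $f$, leaving a loop gain $fa>1$.

## 9 Conclusions and Future Work

With plain averaging and unrestricted local training, the worst-case tolerance of FedLQR is $e^{-\Delta/8}$ up to polynomial factors. The lower bounds are asymptotic, and their matrices grow polynomially with $\Delta$. The threshold for a fixed system as $K_0$ varies remains open. So does the behavior of drift-corrected methods in long rounds.

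## A Appendix

### A.1 Appendix Roadmap

Section A.2 contains two general tools. Section A.3 proves the curvature inequality and Theorem 1. Section A.4 analyzes the hard instance and proves Theorem 2 and the optimality of $1/8$. Section A.5 proves Theorem 3.

### A.2 Useful Lemmas

**Proof of Lemma 1.** On $\mathcal G$ we have $I\preceq P\preceq2\kappa I$, $\|K\|^2\le2\kappa$ and $F^\top PF\preceq(1-\frac1{2\kappa})P$. This contraction persists, with $4\kappa$ in place of $2\kappa$, under complex perturbations of $(A,B,K)$ of size $\kappa^{-O(1)}$. That bounds $F^t$. On this complex neighborhood, the cost series and its partial sums are holomorphic and bounded by $\kappa^{O(1)}$. Cauchy's estimates bound the derivatives. Since the dimensions are at most $\kappa$, the choice of matrix norms affects only $k_0$. ∎

For an exact trajectory $J_{l+1}=\Theta(J_l)$, define
$$T_l=I-\eta\nabla^2C(J_l),\qquad \Gamma_{j,l}=\prod_{i=j}^{l-1}\max\{1,\|T_i\|\}.$$

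**Lemma 3 (Perturbed trajectories).** *Let $\eta\le h^{-2}$, $C(J_0)\le\kappa+1$ and $Z_{l+1}=\Theta(Z_l)-\eta e_l$. Suppose that*
$$\|Z_0-J_0\|_F+\eta\sum_{l<L}\|e_l\|_F\le\varrho,\qquad 3h(1+\eta L)\,\Gamma_{0,L}\,\varrho\le1.$$
*Then $\|Z_l-J_l\|_F\le3\Gamma_{0,L}\varrho$ and $Z_l\in\mathcal G$ for all $l\le L$.*

*Proof.* Let $d_l=\|Z_l-J_l\|_F$. If $d_l\le1/h$, Lemma 1 gives $Z_l\in\mathcal G$ and
$$d_{l+1}\le\max\{1,\|T_l\|\}(1+\eta hd_l)\,d_l+\eta\|e_l\|_F.$$
If the claim holds up to step $l<L$, then $\prod_{j\le l}(1+\eta hd_j)\le e<3$. Unrolling the recursion gives the claim at step $l+1$. ∎

The induction uses a bound on $e_l$ only after it has shown that $Z_l\in\mathcal G$.

### A.3 The model-based setting: upper bounds

**Proof of the inequality in Lemma 2.** Primes denote derivatives along $K+\lambda X$ at $\lambda=0$. We have $x_0'=x_0''=0$ and
$$u_t''=-Kx_t''-2Xx_t',\qquad x_{t+1}''=Fx_t''-2BXx_t'.$$
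The equation for $P$ then yields
$$x_t^\top Qx_t''+u_t^\top Ru_t''=x_t^\top Px_t''-x_{t+1}^\top Px_{t+1}''+2(Ex_t)^\top Xx_t'.$$
All these sequences decay geometrically, so the first two terms on the right telescope to zero. Hence
$$\tfrac12\nabla^2C[X,X]=\mathbb E\sum_{t\ge0}\Big(x_t'^\top Qx_t'+u_t'^\top Ru_t'+2(Ex_t)^\top Xx_t'\Big). \tag{4}$$
Drop the input term, use $x_0'=0$, and minimize over $x_t'$ for each $t\ge1$. This gives
$$\nabla^2C[X,X]\ge-\frac{2\|X\|^2}{\sigma_{\min}(Q)}\operatorname{tr}\big(E(\Sigma-\Sigma_0)E^\top\big). \tag{5}$$
With $\mu=\sigma_{\min}(\Sigma_0)$, the inequality $(\Sigma-2\mu I)^2\succeq0$ gives
$$\Sigma-\Sigma_0\preceq\Sigma-\mu I\preceq\Sigma^2/(4\mu). \tag{6}$$
Finally, $\operatorname{tr}(E\Sigma^2E^\top)=\frac14\|\nabla C\|_F^2$. ∎

**Proof of Theorem 1.** We take $k_1$ large relative to $k_0$. By Lemma 1, every local step from $K\in\mathcal G$ has the form $\Theta(K)-\eta e$ with $\|e\|_F\le h\xi$. Count the total number of steps by $t=nL+l$, and let $t_0=\lceil h^3/\eta\rceil$.

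*Initial phase.* We claim that every local or averaged iterate $K$ at a time $t\le t_0$ satisfies
$$C(K)-C(K_1^*)\le e^{-\eta t/(2h)}\Delta+\frac{t}{8h^2t_0}. \tag{7}$$
Assume this for $K_n$, so that $C(K_n)\le C(K_0)+1$. Let $J_l=\Theta^l(K_n)$. By (2),
$$\eta\sum_{l<L}\|\nabla C(J_l)\|_F^2\le(1+\eta h)D_L\le D_L+1.$$
Lemma 2 and $\eta h\le1$ give $\|T_l\|\le1+\frac\eta8\|\nabla C(J_l)\|_F^2$. Hence $\Gamma_{0,L}\le e^{(D_L+1)/8}$. Lemma 3, with horizon $l\le\min\{L,t_0\}$, now gives
$$\|K^{(i)}_{n,l}-J_l\|_F\le3e^{(D_L+1)/8}\,\eta l\,h\xi\le\frac{l}{8h^3t_0}.$$
Balls are convex, so the average obeys the same bound. By (1) and (2), the gap of $J_l$ is at most $e^{-\eta l/(2h)}$ times that of $K_n$. Since $C$ is $h$-Lipschitz near $J_l$, (7) follows by induction on $n$.

*Final phase.* At time $t_0$, the right side of (7) is at most $1/(4h^2)$. By (1), all iterates then lie in the ball of radius $1/(2h)$ about $K_1^*$. Also by (1), $\nabla^2C(K_1^*)\succeq2I$, so $\nabla^2C\succeq I$ on this ball.

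A local step thus maps a distance $d$ from $K_1^*$ to at most $(1-\eta)d+\eta h\xi$. Averaging does not increase the largest distance. The iterates stay in the ball, with $d\le e^{-\eta(t-t_0)}+h\xi$.

All iterates therefore lie in $\mathcal G$, and they stabilize all agents by Lemma 1. In the ball, $\|\nabla C^{(i)}\|_F\le h(d+\xi)$. Applying (1) to agent $i$ gives the stated cost bound when $NL\ge2t_0$. When $NL<2t_0$, it follows from $C^{(i)}(K_N)\le h$. ∎

### A.4 The model-based setting: lower bounds

**Outline.** Lemma 4 computes the cost of the hard instance. Lemma 5 shows that the fast variables $(c,m)$ stay near their optimal values given $(a,b)$. Lemma 6 then follows $(a,b)$.

In this subsection, $\mathrm{poly}$ denotes a bound $a_0^{O(1)}$ whose exponent does not depend on $k$. We choose $k$ so large that each error $\mathrm{poly}/s$ below is at most $a_0^{-20}$, and then take $a_0$ large. We use $\kappa=s^2$ and assume $\eta\le h^{-4}$.

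**Lemma 4 (Cost and gradient).** *For a stabilizing gain (3), put*
$$\alpha=2+c^2+(c-\epsilon)^2/s^2,\qquad \beta=2+(1-m)^2,$$
*and define $S,Y,W,V$ by*
$$S=1+f^2Y,\quad Y=1+a^2+b^2+g^2S,\quad W=\alpha+g^2V,\quad V=\beta+f^2W. \tag{8}$$
*Then $C=1+\alpha S+\beta Y=1+W+V(1+a^2+b^2)$, and*
$$\begin{aligned}\partial_aC&=2V(a+gS),&\partial_cC&=2S\big(c+(c-\epsilon)/s^2-bgV\big),\\ \partial_bC&=2V(b-cgS),&\partial_mC&=2Y(m-1+mW/81).\end{aligned} \tag{9}$$
*An exact step preserves (3). It acts as gradient descent with step-size $\eta$ on $(a,b)$ and $\eta s^2$ on $(c,m)$. The first coordinate of $Ex_t$ is $-Vp_{t+1}$.*

*Proof.* The closed loop maps the blocks $\{w\}$, $\{y,z\}$, $\{p\}$ cyclically to one another. The matrices $\Sigma_0$ and $Q+K^\top RK$ are block diagonal, so $\Sigma$ and $P$ are too. Each row of $2E\Sigma$ is thus supported on the block read by the corresponding input in (3). The factor $s^2$ comes from the scaling in (3).

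Since $p_1=ay_0-bz_0$ and $p_{t+2}=gw_t$, we have $S=\sum_t\mathbb Ew_t^2$ and $Y=\sum_t\mathbb Ep_t^2$. Summing the stage costs gives the first formula for $C$, and (8) gives the second. Differentiating (8) yields
$$dC=S\,d\alpha+Y\,d\beta+WY\,d(f^2)+V\,d(a^2+b^2)+VS\,d(g^2),$$
which is (9). The equation for $P$ gives $P_{ww}=W$ and $P_{pp}=V-1$. The last claim follows from $Ex_t=-Ru_t-B^\top Px_{t+1}$. ∎

**The reduced problem.** For given $(a,b)$, define $\bar V\in[2,3]$ and $\bar W$ by
$$\bar W=2+\frac{a^2\bar V}{1+b^2\bar V},\qquad \bar V=3-\frac{81}{81+\bar W}.$$
Also set
$$\bar g=\frac{a}{1+b^2\bar V},\qquad \bar c=b\bar V\bar g,\qquad \bar f=\frac9{81+\bar W},\qquad \bar m=9\bar f.$$
Since $\bar W\ge2\bar g^2$, we have $\bar f^2\bar g^2\le1/8$. The same calculation applies at any trial value of $\bar V$ in $[2,3]$, where $\bar f^2\bar g^2$ is the derivative of the fixed-point map. That map is thus a contraction, and $\bar V$ is unique and smooth.

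Define $\bar S,\bar Y$ by the first two equations of (8) with $\bar f,\bar g$, and let $\bar C=1+\bar W+\bar V(1+a^2+b^2)$. For $|a|,|b|\le3a_0$, all barred functions and their first two derivatives are bounded by $\mathrm{poly}$.

Completing squares gives
$$\alpha+g^2\bar V=\bar W+(1+b^2\bar V)(c-\bar c)^2+\frac{(c-\epsilon)^2}{s^2},\qquad \beta+f^2\bar W=\bar V+\Big(1+\frac{\bar W}{81}\Big)(m-\bar m)^2.$$
Multiplying these by $S$ and $Y$ and adding, we obtain
$$\Phi:=C-\bar C=S\Big[(1+b^2\bar V)(c-\bar c)^2+\frac{(c-\epsilon)^2}{s^2}\Big]+Y\Big(1+\frac{\bar W}{81}\Big)(m-\bar m)^2. \tag{10}$$

Let $0\le\epsilon\le\gamma\le1/s$ and $m_0=\bar m(a_0,0)$. We study the exact trajectory on system $\epsilon$ from
$$(a,b,c,m)=(a_0,0,\gamma,m_0). \tag{11}$$
This gain is stabilizing because $fg=\bar f\bar g$. Since $\bar V(a_0,0)=3-O(a_0^{-2})$, its cost is $6a_0^2+O(1)$. The gain $K=0$ has cost $O(1)$, so the gap is $\Delta_0+O(1)$.

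The cost decreases along the trajectory. By Lemma 4, $|a|,|b|\le2a_0$ and $S\le4a_0^2$ throughout, and all quantities in (8) and (9) are bounded by $\mathrm{poly}$. Let $\nu=s^2((\partial_cC)^2+(\partial_mC)^2)$, the squared norm of the last two rows of $\nabla C$.

**Lemma 5 (Tracking).** *Along this trajectory, $c,m,f,g,S,Y,V,W$ are within $\mathrm{poly}/s$ of their barred values. Also, $\eta\sum_{l<L}\nu_l\le1+\eta L$ for every $L$.*

*Proof.* A quadratic $\phi$ with $\phi''\ge2$ satisfies $\phi(x')\ge\phi(x)-\phi'(x)^2/4$. Apply this, with $V$ and $W$ held fixed, to
$$c'\mapsto\alpha(c')+(a-bc')^2V,\qquad m'\mapsto\beta(m')+m'^2W/81.$$
At the current point, these have values $W,V$ and slopes $\partial_cC/S,\ \partial_mC/Y$. Evaluate them at $\bar c,\bar m$, multiply by $\bar S,\bar Y$, and add. Since $S,Y\ge1$, the result is
$$\bar C+\bar S(\bar c-\epsilon)^2/s^2\ge C-\tfrac14\bar S(\partial_cC)^2-\tfrac14\bar Y(\partial_mC)^2.$$
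Hence $\Phi\le\mathrm{poly}\cdot(1+\nu)/s^2$. One step changes $\bar C$ by at most $\eta\,\mathrm{poly}$, so (2) gives
$$\Phi^+\le\Phi-\eta\nu/2+\eta\,\mathrm{poly}\le(1-\eta s^2/\mathrm{poly})\Phi+\eta\,\mathrm{poly}.$$
Initially $\Phi\le\mathrm{poly}/s^2$, so a bound of this form persists. By (10), $c$ and $m$ are within $\mathrm{poly}/s$ of $\bar c$ and $\bar m$. The other estimates follow from (8), since $1-\bar f^2\bar g^2\ge7/8$.

By (10), $\bar C$ is the minimum over $(c,m)$ of the cost with the term $(c-\epsilon)^2/s^2$ deleted. Its partial derivatives are therefore the barred versions of $\partial_aC$ and $\partial_bC$. These are within $\mathrm{poly}/s$ of the true ones, so
$$\bar C^+\ge\bar C-\eta\big((\partial_aC)^2+(\partial_bC)^2\big)-\eta/2.$$
Together with (2), this gives $\Phi^+\le\Phi-\eta\nu+\eta$. Summing proves the last claim. ∎

**Lemma 6 (Growth of the cancellation).** *Let $\gamma>0$, and suppose that $a_l\ge100$ for all $l\le L$. Put $\omega=2VS\bar V\bar g^2$. The following hold at all steps $l\le L$.*

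1. *$b,c\ge0$, $bc\le a$, and $(1-17\eta)a\le a^+\le(1-4\eta)a$. In particular, $\eta L\le\frac14\log a_0$.*
2. *There are $q_l>0$ with $q_0=\gamma/s^3$, $\max\{b,c/s^3\}\le q\le b+c/s^3$, and $\log(q^+/q)\ge\eta(\omega-8)$.*
3. *$\Gamma_{j,l}\le a_0^3\,q_l/q_j$ for $j\le l$.*

*Moreover, there is $k_4$ such that $f_La_L\ge2.3$ whenever*
$$\log(1/\gamma)\le\tfrac34a_0^2-k_4\big(\log a_0+a_L^2(1+\eta L)\big). \tag{12}$$

*Proof.* **Signs and item 2.** Since $a\ge100$ and $|b|\le2a_0$, Lemma 5 gives $g,\bar g\ge a_0^{-2}$. Put $\psi=\bar V\bar g-a_0^{-6}>0$ and $\hat c=c-\psi b$. We show by induction that $b,\hat c\ge0$.

With $\lambda=2\eta S(s^2+1)<1/2$, formula (9) gives
$$c^+=(1-\lambda)c+\lambda\,\frac{s^2bgV+\epsilon}{s^2+1}\ge\psi b+(1-\lambda)\hat c+\tfrac12\lambda a_0^{-6}b.$$
Also $|\psi^+b^+-\psi b|\le\eta\,\mathrm{poly}\cdot(b+\hat c)$. Since $\lambda\ge2\eta s^2$, it follows that $\hat c^+\ge(1-2\lambda)\hat c\ge0$.

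Next, $2VSg\psi\ge\omega-o(1)$ and $2V\le6+o(1)$. Hence
$$b^+=b+2\eta V(Sgc-b)\ge\big(1+\eta(\omega-7)\big)b+2\eta VSg\,\hat c. \tag{13}$$
This closes the induction. Thus $c\ge0$, and $bc\le a$ because $g>0$.

Set $q=b+\hat c/s^3$. Since $2s^3VSg\ge4S(s^2+1)+\omega$, the two recursions give
$$q^+\ge\big(1+\eta(\omega-7)\big)q. \tag{14}$$
Item 2 follows from $0<\psi\le s^3$ and from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

**The rest of item 1.** We have $\bar f\le1/9$ and $\bar W\ge2a\bar g$, so $\bar f^2\bar g\le1/(2a)$. Also $\bar gb^2\le a/2$. Therefore
$$\bar g\bar S=\frac{\bar g+\bar f^2\bar g(1+a^2+b^2)}{1-\bar f^2\bar g^2}\le\frac87\Big(a+\frac{1+a^2}{2a}+\frac a{162}\Big)\le1.73a.$$
Now use $a^+=a-2\eta V(a+gS)$ and $2\le V\le3+o(1)$.

**Item 3.** Split the trace in (5) by rows of $E$. By Lemma 4, the first row contributes $V^2\sum_{t\ge2}\mathbb Ep_t^2=V^2g^2S$. By (6), the other two contribute at most $\nu/16$. Hence
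$$\nabla^2C\succeq-(\omega+1+\nu/8)I.$$
Item 2 and Lemma 5 give $\log\Gamma_{j,l}\le\log(q_l/q_j)+9\eta L+(1+\eta L)/8$. This proves item 3, since $\eta L\le\frac14\log a_0$.

**The final claim.** If $3b_L^2\ge a_L$, then $\bar W\le2+3a_L$ at step $L$. So
$$\bar f_La_L\ge\frac{9a_L}{83+3a_L}\ge\frac{900}{383}>2.34,$$
and Lemma 5 gives the claim. It remains to rule out $3b_L^2<a_L$.

Whenever $3b^2\le a+1$, we have $\omega\ge8a^2/(a+2)^2>7$. By (13) and (14), neither $b$ nor $q$ then decreases. One step changes $3b^2$ by less than $1$, and $a$ always decreases. Thus the condition $3b^2\ge a$, once reached, persists. If $3b_L^2<a_L$, it follows that $b$ and $q$ are nondecreasing up to step $L$, and that $3b_l^2<a_L$ for all $l\le L$.

Let $\Psi(q)=\log q+3q^2+\frac94q^4$. As a function of $\log q$, it is convex with derivative $(1+3q^2)^2$. Using $q\ge b$ and $(1+3b^2)\bar g\ge a$, we get
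$$\Psi(q^+)-\Psi(q)\ge(1+3b^2)^2\eta(\omega-8)\ge2\eta VS\bar Va^2-O(\eta a_L^2).$$
Since $g\le a$ and $S\ge1$, we have $a^2-(a^+)^2\le8\eta VSa^2$. We also have $3-\bar V\le81/\bar W=O(a_L/a^2)$, and $a^2-(a^+)^2\le34\eta a^2$ by item 1. Combining these bounds,
$$\Psi(q^+)-\Psi(q)\ge\tfrac{\bar V}4\big(a^2-(a^+)^2\big)-O(\eta a_L^2)\ge\tfrac34\big(a^2-(a^+)^2\big)-O(\eta a_L^2).$$
Sum over $l<L$, using $\Psi(q_0)\ge\log(\gamma/s^3)$ and $\Psi(q_L)\le O(a_L^2)$. This gives
$$\log(1/\gamma)\ge\tfrac34a_0^2-3\log s-O\big(a_L^2(1+\eta L)\big),$$
which contradicts (12) when $k_4$ is large. ∎

**Proof of Theorem 2.** Put $\epsilon=\epsilon_1/2$. Give agent $i$ the system $\chi_i\epsilon$, where the signs $\chi_i=\pm1$ have mean $\chi$ with $|\chi|\le2/3$. Such signs exist for every $M\ge2$. Let $K_0$ be the gain
$$u_1=a_0y,\qquad u_2=0,\qquad u_3=(m_0-1)p/s.$$
Take $k_2$ large enough that $\kappa\le\Delta_0^{k_2}$, $\eta\le h^{-4}$ and $\epsilon_1\le1/h$.

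Agents with $\chi_i=1$ follow the trajectory from (11) with $\gamma=\epsilon$. The others follow its mirror image $(a,-b,-c,m)$. Each local iterate has cost at most $\kappa$ on its own system, so it stabilizes all agents by Lemma 1.

By item 1 of Lemma 6, at least $1/(30\eta)$ consecutive values of $L$ have $100\le a_L\le200$. For these, the right side of (12) is $\Delta_0/8-O(\log\Delta_0)$. So (12) holds when $k_2$ is large, and $fa\ge2.3$ at step $L$.

The average has the same $a$ and $m$, and has $\chi b$ in place of $b$. On system $j$, its value of $c$ is $\chi(c-\epsilon)+\chi_j\epsilon$. Its loop gain is therefore
$$f\big(a-\chi^2bc+O(b\epsilon)\big)\ge(1-\chi^2)fa-o(1)\ge\tfrac59\cdot2.3-o(1)>1.\qquad∎$$

**Optimality of $1/8$ in Lemma 2.** Take system $0$ at $K_0$. By (9), only $\partial_aC$ is nonzero, and $\|\nabla C\|_F^2=4V^2a_0^2(1+S)^2$. The direction $X$ that changes $(b,c)$ by $(1,Va_0)$ has $\|X\|_F\to1$ as $a_0\to\infty$. Differentiating (9) gives
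$$\nabla^2C[X,X]=2V-2(1-s^{-2})SV^2a_0^2.$$
Since $S\to1$, the ratio of this quantity to $\|\nabla C\|_F^2$ tends to $-1/8$. ∎

**Remark 1 (Other server step-sizes).** Suppose the server moves a fixed multiple $\eta_g>0$, $\eta_g\ne1$, of the way to the average. Give all agents system $0$, whose optimum has $a=b=c=0$ and $m=81/83$. With exact gradients and $L\to\infty$, the first server iterate tends to $(1-\eta_g)K_0+\eta_gK_1^*$. Its loop gain is
$$\tfrac19(1-\eta_g)a_0\big((1-\eta_g)m_0+\tfrac{81}{83}\eta_g\big).$$
Since $m_0\to0$, its absolute value tends to infinity with $a_0$. Stability then fails even without heterogeneity or noise.

### A.5 The model-free setting

**Outline.** We show that early sampling noise acts like a random choice of $\gamma$ in (11). By item 3 of Lemma 6, later noise grows essentially no faster than this seed, so it cannot catch up.

Both agents use system $0$ and start at $K_0$. Let $\Lambda$ be a large fixed power of $s$. The exponents hidden in $s^{O(1)}$ do not depend on $\Lambda$ or $k_3$. We choose $\Lambda$ first, and then $k_3$ so that $\sigma\le\Lambda^{-4}$. Take $t_\vartheta\ge2$.

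Let $J_l(\gamma)$ be the exact trajectory from (11). Negative $\gamma$ gives the mirror image. Since $\eta L\le\frac1{40}\log\Delta_0$, item 1 of Lemma 6 gives $a_l\ge a_0e^{-18\eta l}\ge100$ for all $l\le L$.

Write $J_l=J_l(0)$, along which $b=c=0$. Define along this trajectory
$$\Pi_{l,j}=T_{l-1}\cdots T_j,\qquad v_l=\partial_\gamma J_l(0)=\Pi_{l,0}v_0,\qquad \|v_0\|_F=1/s.$$
Letting $\gamma\downarrow0$ in items 2 and 3 of Lemma 6 gives
$$\Gamma_{0,l}\le s^{O(1)}\|v_l\|_F,\qquad \|v_l\|_F\ge s^{-O(1)}\exp\Big(\eta\sum_{j<l}(\omega_j-8)\Big).$$
Here $\omega\ge8a^2$, so $\|v_l\|_F$ is exponentially large in $a_0^2$ once $\eta l\ge1$. Let $l_1\le L$ be the first step with $\|v_{l_1}\|_F\ge\Lambda$. Then $\|v_{l_1}\|_F\le2\Lambda$ and $\Gamma_{0,l_1}\le s^{O(1)}\Lambda$.

**Lemma 7 (One dominant direction).** *For $j\le l_1$ and any $X$, the component of $\Pi_{l_1,j}X$ orthogonal to $v_{l_1}$ has norm at most $s^{O(1)}\|X\|_F$.*

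*Proof.* Let $\mathcal P$ be the plane of directions that change only $b$ and $c$. By Lemma 4 and the symmetry $(b,c)\mapsto(-b,-c)$, each $T_l$ preserves $\mathcal P$. Being symmetric, it also preserves $\mathcal P^\perp$. Note that $v_l\in\mathcal P$.

On $\mathcal P$, the Hessian has positive diagonal entries by (9). So $0<\det(T_l|_{\mathcal P})\le1$. For $X\in\mathcal P$, the parallelogram spanned by $\Pi_{l_1,j}X$ and $v_{l_1}$ thus has area at most $\|X\|_F\|v_j\|_F\le\|X\|_F\|v_{l_1}\|_F$. This proves the claim on $\mathcal P$.

Now let $X\in\mathcal P^\perp$, and put $\|x'\|^2=\sum_t\mathbb E\|x_t'\|^2$. We bound the cross term $\sum_{t\ge1}\mathbb E(Ex_t)^\top Xx_t'$ of (4) in three parts.

- By (6), the last two rows of $E$ contribute at most $\frac14\sqrt\nu\,\|X\|_F\|x'\|$ in absolute value.
- For $t\ge1$, the first coordinate of $Ex_t$ is $-Vaw_{t-1}$. As $f=O(a^{-2})$ and $Y=O(a^2)$, we have $a^2\sum_{t\ge1}\mathbb Ew_t^2=a^2f^2Y=O(1)$. So the first-row terms with $t\ge2$ contribute $O(\|X\|_F\|x'\|)$.
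- For the first-row term with $t=1$, put $\Xi=-BX$. Its $y$-row vanishes and $\Xi_{pz}=0$. The term equals $Va(\Xi^2)_{pw}=V\Xi_{pw}\cdot a(\Xi_{ww}+\Xi_{pp})$. The factor $a(\Xi_{ww}+\Xi_{pp})$ is the $(p,w)$ entry of $F^2\Xi+F\Xi F+\Xi F^2$, the matrix mapping $x_0$ to $x_3'$. So this term is at most $V\|X\|_F\|x'\|$ in absolute value.

Completing the square in (4) gives $\nabla^2C\succeq-O(1+\nu)I$ on $\mathcal P^\perp$. By Lemma 5, the norm of $\Pi_{l_1,j}$ on that space is at most $e^{O(1+\eta L)}=s^{O(1)}$. ∎

**Proof of Theorem 3.** We first follow one agent, with local iterates $Z_l$. Let $e_l(K)$ be the error of the estimator at $K$, computed with the random draws of step $l$. These random functions are independent across $l$. Set $e_l(K)=0$ for $K\notin\mathcal G$, and freeze the iterates if they leave $\mathcal G$. On the event constructed below they never leave, so this convention does not affect the conclusion.

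**Step 1: Estimation errors.** For every $K$, and every $K'$ with $C(K')\le\kappa$, the root-mean-square norms satisfy
$$\|e_l(K)\|_{L^2}\le s^{O(1)}\sigma,\qquad \|e_l(K)-e_l(K')\|_{L^2}\le s^{O(1)}\sigma\big(\|K-K'\|_F+\sigma\big). \tag{15}$$
To see this, apply Lemma 1 to the three sources of error.

- The sampling error is a centered average of $n_s$ independent terms. Each is bounded by $12h/r$ and locally $12h/r$-Lipschitz in $K$.
- Without truncation, the mean of the estimator is the average of $\nabla C$ over a ball of radius $r$. By symmetry of the ball, this bias and its derivative are $O(hr^2)\le O(h\sigma)$.
- Truncation adds at most $s^{O(1)}e^{-\tau/h}/r\le\sigma^2$, by the assumption on $\tau$.

This proves the first bound, and the second when $\|K-K'\|_F\le1/(2h)$. At larger distances, the second follows from the first.

**Step 2: The noise selects a seed.** By Markov's inequality, with probability at least $0.995$,
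$$\eta\sum_{l<L}\big(\|e_l(Z_l)\|_F+\|e_l(J_l)\|_F\big)\le s^{O(1)}\sigma. \tag{16}$$
Lemma 3 then gives $\|Z_l-J_l\|_F\le d$ for $l\le l_1$, with a deterministic $d=s^{O(1)}\Lambda\sigma$.

The event $\|Z_l-J_l\|_F\le d$ is determined before step $l$. Apply (15) and Markov's inequality with its indicator inserted in each term. Outside a further event of probability $0.005$, we get
$$\eta\sum_{l<l_1}\|e_l(Z_l)-e_l(J_l)\|_F\le s^{O(1)}\Lambda\sigma^2.$$
Linearizing each step leaves a remainder of at most $\eta hd^2$. Hence
$$Z_{l_1}=J_{l_1}-\eta\sum_{j<l_1}\Pi_{l_1,j+1}e_j(J_j)+O\big(s^{O(1)}\Lambda^3\sigma^2\big).$$

Define the random seed
$$\gamma=-\eta\sum_{j<l_1}\langle\phi_j,e_j(J_j)\rangle,\qquad \phi_j=\Pi_{l_1,j+1}^\top v_{l_1}/\|v_{l_1}\|_F^2.$$
By (16), $|\gamma|\le s^{O(1)}\sigma\le1/s$. By Lemma 7, $Z_{l_1}=J_{l_1}+\gamma v_{l_1}+O(s^{O(1)}\sigma)$. The same linearization gives $J_{l_1}(\gamma)=J_{l_1}+\gamma v_{l_1}+O(s^{O(1)}\Lambda^3\gamma^2)$. Therefore
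$$\|Z_{l_1}-J_{l_1}(\gamma)\|_F\le s^{O(1)}\sigma. \tag{17}$$

**Step 3: The seed is symmetric and not too small.** The reflection $(z,u_2)\mapsto(-z,-u_2)$ preserves system $0$ and the law of $(x_0,U)$. It fixes $J_l$, commutes with $T_l$, and negates $v_l$. So $\gamma$ has a symmetric law.

The summands defining $\gamma$ are independent, and we use only the first. Since $\langle\phi_0,v_1\rangle=1$ and $\|v_1\|_F\le1$, we have $\|\phi_0\|_F\ge1$.

Project one sample $12\widehat CU/r^2$ onto $\phi_0/\|\phi_0\|_F$. The result is bounded by $12h/r$, and its mean is at most $s^{O(1)}$ in absolute value. Because $\widehat C\ge\|x_0\|^2=4$, its second moment is at least $192/r^2$. Its variance is therefore at least $1/r^2$.

The Berry–Esseen theorem says that the standardized mean of $n_s$ such samples is within $O(h/\sqrt{n_s})$ of a standard normal in Kolmogorov distance. This is $o(1)$, since $n_s\ge\sigma^{-3}$. The mean has standard deviation at least $\sigma$, so it falls in any given interval of length $\sigma/50$ with probability at most $0.01$. Conditioning on the other summands, we obtain
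$$\mathbb P\big(|\gamma|<\eta\sigma/100\big)\le0.01.$$
Call the agent *good* if the events of Step 2 hold and $|\gamma|\ge\eta\sigma/100$. This has probability at least $0.98$.

**Step 4: Later noise is negligible.** For a good agent, the $\mathcal P$-component of $J_{l_1}(\gamma)$ has norm at least $|\gamma|\Lambda/2$. Since $1/\eta=s^{O(1)}$, item 2 of Lemma 6 gives $q_{l_1}\ge s^{-O(1)}\Lambda\sigma$. Also $q_L\le s^{O(1)}$. Item 3 then gives $\Gamma_{l_1,L}\le s^{O(1)}/(\Lambda\sigma)$ along $J_l(\gamma)$. By (16), (17) and Lemma 3,
$$\|Z_l-J_l(\gamma)\|_F\le s^{O(1)}/\Lambda\qquad(l_1\le l\le L). \tag{18}$$
In particular, all local iterates lie in $\mathcal G$.

Furthermore, $\log(1/|\gamma|)\le\frac34\vartheta a_0^2+O(\log a_0)$ and $a_L\le a_0e^{-4\eta L}$. Thus (12) holds once $t_\vartheta$ is large enough, and $J_L(\gamma)$ has $fa\ge2.3$.

**Step 5: Averaging.** The two agents' seeds are independent and symmetric. With probability at least $\frac12-0.04>\frac25$, both agents are good and their seeds have opposite signs. Their exact endpoints can then be written as
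$$(a',b',c',9f')\quad\text{and}\quad(a'',-b'',-c'',9f''),\qquad b',c',b'',c''\ge0.$$
The average of these endpoints satisfies
$$bc=\frac{(b'-b'')(c'-c'')}4\le\frac{b'c'+b''c''}4\le\frac a2,\qquad f\ge\frac{2.3}2\Big(\frac1{a'}+\frac1{a''}\Big)\ge\frac{2.3}a.$$
Hence $\det(I-F)=1-fg\le-0.15$.

By (18), the actual average $K_1$ differs from this gain by at most $s^{O(1)}/\Lambda$. The determinant is a polynomial of fixed degree in entries of size $s^{O(1)}$, so it remains negative when $\Lambda$ is large enough. The closed loop under $K_1$ therefore has a real eigenvalue greater than $1$. ∎
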